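# Deep Neural Networks as Gaussian Processes on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep fully-connected network with a Gaussian prior on its parameters converges to a Gaussian process (GP) as its layers widen. Known rates for this limit bound an additive error. They say little about Bayesian inference on a large training set, because Bayes' rule divides by a marginal likelihood that is typically exponentially small in the number of examples.

We prove the correspondence with *relative* error, uniformly over datasets. Take any fixed depth, any Lipschitz nonlinearity, width $N$, and $n$ normalized examples. The marginal likelihoods of the network and the GP then agree up to a factor $\exp(Cn^3/N)$, for both regression and softmax classification. In regression, the predictive means agree up to $Cn^{5/2}/N$ at every test point. The constants do not depend on the data, the input dimension, or the conditioning of the kernel. Finally, we show that the exponents $3$ and $5/2$ are optimal for ReLU networks of every depth.

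## 1 Introduction

Bayesian inference is hard for a neural network and comparatively easy for a Gaussian process. Neal (1996) showed that the two priors coincide for one infinitely wide hidden layer. Lee et al. (2018) extended this to any depth, and used the resulting neural network GP (NNGP) to make predictions from tens of thousands of examples.

Their theorem fixes the inputs and sends the widths to infinity. It does not say how wide a network must be before the NNGP describes its inferences from $n$ examples. An additive error bound does not settle this in a useful way. The marginal likelihood, or *evidence*, is typically $e^{-\Theta(n)}$, so an additive error of $1/N$ becomes negligible only at exponential width.

We show that polynomial width suffices for every dataset, and we determine the exponents.

### 1.1 Related Work

Matthews et al. (2018) and Hanin (2023) proved the GP limit for widths that grow simultaneously. For Gaussian weights, Basteri & Trevisan (2024) obtained the Wasserstein rate $N^{-1/2}$. The optimal rate $N^{-1}$ is due to Favaro et al. (2023) for one input, and to Trevisan (2023) and Celli & Peccati (2025) for finitely many. The last two papers also give rates for the posterior convergence proved by Hron et al. (2020), and they are the closest to ours. Their $N^{-1}$ bounds require nondegenerate kernels and have constants that depend on the dataset.

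Wiederhold et al. (2026) control the dependence on the number of inputs for shallow polynomial networks. Balasubramanian & Ross (2025), Celli (2026) and Giovagnini et al. (2026) treat non-Gaussian weights. These bounds on the prior are all additive.

Another line of work describes departures from the NNGP. It includes $1/N$ expansions (Yaida, 2020; Hanin, 2024), Bayesian inference in linear and shaped networks (Hanin & Zlokapa, 2023; Hanin & Jiang, 2026), and large deviations on a fixed input set (Papagiannouli et al., 2026). Rubin et al. (2025) argue heuristically that a few specialized neurons can make a target much more likely than it is under the GP. Our lower bounds use a change of measure of that kind.

Several of our tools have precedents. The coupling of successive layers comes from Basteri & Trevisan (2024), and Guth et al. (2023) compare layers in the Bures distance. Lipschitz concentration is used for random features by Louart et al. (2018) and for Markov chains by Djellout et al. (2004). Comparisons between the Bures distance and $\chi^2$-type quantities are familiar in quantum information (see Temme et al., 2010).

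### 1.2 Summary of Contributions

Theorem 1 strengthens the GP limit to a multiplicative estimate for smooth log-concave likelihoods. The logarithm of the evidence ratio is $O(n^3/N)$ for arbitrary class labels, and for arbitrary regression targets of mean square at most one. Theorem 2 shows that regression predictions agree already when $N\gg n^{5/2}$. Neither theorem assumes a model for the data or an invertible kernel.

Theorem 3 gives matching lower bounds for ReLU networks of any depth. Throughout the range $N\ge n^2$, it determines both worst-case errors up to an arbitrarily small power of $n$.

## 2 Deep networks of polynomial width make the inferences of a GP

We control the random kernel of a single layer (Section 2.3), pass to many layers by induction (Section 2.4), and then apply Bayes' rule (Sections 2.5 and 2.6).

### 2.1 Notation

The network has $L\ge1$ hidden layers of widths $N_1,\dots,N_L$. We set $N=\min_{1\le l\le L}N_l$ and $N_0=d_{\rm in}$. The pre-activations are
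$$z^0(x)=W^0x+b^0,\qquad z^l(x)=W^l\phi(z^{l-1}(x))+b^l,$$
and the output is $z^L(x)\in\mathbb R^{d_{\rm out}}$. All parameters are independent, with $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/N_l)$ and $b^l_i\sim\mathcal N(0,\sigma_b^2)$, where $\sigma_w>0$ and $\sigma_b\ge0$. The nonlinearity $\phi$ is Lipschitz and not identically zero.

As in the preprocessing of Lee et al. (2018), all inputs have the same norm, $\|x\|^2=d_{\rm in}$. They are otherwise arbitrary and may repeat. On inputs $x^1,\dots,x^n$ the NNGP kernel matrices are
$$K^0_{ij}=\sigma_b^2+\sigma_w^2\frac{x^i\cdot x^j}{d_{\rm in}},\qquad K^l=\sigma_b^2\mathbf 1\mathbf 1^T+\sigma_w^2\,\mathbb E_{g\sim\mathcal N(0,K^{l-1})}\big[\phi(g)\phi(g)^T\big].$$
The diagonal entries of $K^l$ equal a number $q_l>0$ that does not depend on the inputs.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. Positive constants $c,C$ may change from line to line. They depend only on $L,d_{\rm out},\phi,\sigma_w,\sigma_b$ and the likelihood parameter ($\beta$ or $\sigma_\epsilon$ below).

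### 2.2 Review of Random Kernels and the Bures Distance

Given $\Sigma=HH^T$ with $H$ square, and an $n\times N_l$ standard Gaussian matrix $\Xi$, put
$$T_l(\Sigma)=\Phi\Phi^T,\qquad \Phi=\big[\,\sigma_b\mathbf 1,\ \sigma_w\phi(H\Xi)/\sqrt{N_l}\,\big].\tag{1}$$
The law of $T_l(\Sigma)$ depends only on $\Sigma$. As in Appendix C of Lee et al. (2018), the empirical kernels of the network form the Markov chain $\hat K^0=K^0$, $\hat K^l=T_l(\hat K^{l-1})$. Given $\hat K^L$, the $d_{\rm out}$ outputs on the $n$ inputs are independent $\mathcal N(0,\hat K^L)$ vectors.

The Bures distance between positive semidefinite matrices is
$$\mathsf d(\Sigma,\Sigma')=\min\{\|H-H'\|:\ HH^T=\Sigma,\ H'H'^T=\Sigma'\},$$
where the factors have any common number of columns. It is a metric, and the minimum is attained by square factors with $H=\Sigma^{1/2}$. For positive definite arguments,
$$\mathsf d(\Sigma,\Sigma')^2=\max_{X\succ0}\ \big[\operatorname{tr}\Sigma(I-X)+\operatorname{tr}\Sigma'(I-X^{-1})\big].\tag{2}$$
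See Bhatia et al. (2019) for these facts. When we call a function of a kernel matrix Lipschitz, we mean with respect to $\mathsf d$.

We use three standard inequalities for a standard Gaussian vector (Boucheron et al., 2013). The Poincaré inequality is $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. If $f$ is $\lambda$-Lipschitz, then $\mathbb Ee^{f-\mathbb Ef}\le e^{\lambda^2/2}$ and $\mathbb P(f>\mathbb Ef+\lambda s)\le e^{-s^2/2}$ for $s\ge 0$.

### 2.3 The Kernel of a Single Layer

The first estimate does not involve the smallest eigenvalue of the kernel.

**Lemma 1.** $\mathbb E\,\mathsf d(T_l(K^{l-1}),K^l)^2\le Cn^2/N_l$.

*Proof.* Let $Y=\sigma_w\phi((K^{l-1})^{1/2}\xi)$ with $\xi$ standard Gaussian. Let $\Gamma=\mathbb EYY^T$, and let $\hat\Gamma$ be the average of $N_l$ independent copies of $YY^T$. The column $\sigma_b\mathbf 1$ can be appended to both factors, so it suffices to bound $\mathbb E\,\mathsf d(\hat\Gamma,\Gamma)^2$. We work in the range of $\Gamma$, which contains $Y$ and on which $\Gamma$ is invertible.

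Put $\Delta=\hat\Gamma-\Gamma$. For $X\succ0$ let $S=2(X^{-1/2}-I)$. Then $I-X^{-1}=-S-S^2/4$. Also $I-X\preceq S$, because $x+2x^{-1/2}\ge3$ for $x>0$. In an eigenbasis of $\Gamma$, with eigenvalues $\lambda_i$,
$$\operatorname{tr}\hat\Gamma(I-X)+\operatorname{tr}\Gamma(I-X^{-1})\le\operatorname{tr}\Delta S-\tfrac14\operatorname{tr}\Gamma S^2\le\sum_{i,j}\Big(\Delta_{ij}S_{ij}-\tfrac14\sqrt{\lambda_i\lambda_j}\,S_{ij}^2\Big)\le\sum_{i,j}\frac{\Delta_{ij}^2}{\sqrt{\lambda_i\lambda_j}}.$$
By (2), and by continuity if $\hat\Gamma$ is singular, $\mathsf d(\hat\Gamma,\Gamma)^2\le\|\Gamma^{-1/4}\Delta\Gamma^{-1/4}\|^2$. Independence of the copies gives
$$\mathbb E\,\mathsf d(\hat\Gamma,\Gamma)^2\le\mathbb EQ^2/N_l,\qquad Q=Y^T\Gamma^{-1/2}Y.$$
We have $(\mathbb EQ)^2=(\operatorname{tr}\Gamma^{1/2})^2\le n\operatorname{tr}\Gamma\le Cn^2$. Since $Y$ is $C\sqrt n$-Lipschitz in $\xi$, the Poincaré inequality gives $\operatorname{Var}Q\le Cn\,\mathbb E\|\Gamma^{-1/2}Y\|^2\le Cn^2$. ∎

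### 2.4 The Kernel of a Deep Network

Let $\chi=\sigma_w\operatorname{Lip}(\phi)$. Using optimal factors and the same $\Xi$ in (1) gives a coupling with
$$\mathbb E\,\mathsf d(T_l(\Sigma),T_l(\Sigma'))^2\le\chi^2\,\mathsf d(\Sigma,\Sigma')^2.\tag{3}$$
Hence $\Sigma\mapsto(\mathbb E\,\mathsf d(T_l(\Sigma),K^l)^2)^{1/2}$ is $\chi$-Lipschitz. Lemma 1 and induction on $l$ yield
$$\mathbb E\,\mathsf d(\hat K^l,K^l)^2\le Cn^2/N.\tag{4}$$
The linear growth of $\phi$ also gives $\mathbb E\operatorname{tr}\hat K^l\le Cn$.

A scalar function of the kernel fluctuates much less than (4) suggests. Inside expectations, $F$ stands for $F(\hat K^L)$.

**Lemma 2.** For a suitable constant $C_0\ge q_L$, the event $\Omega=\{\operatorname{tr}\hat K^l\le C_0n\text{ for all }l\le L\}$ has probability at least $1-Le^{-N}$. Every $\lambda$-Lipschitz $F$ satisfies
$$\operatorname{Var}F\le C\lambda^2n/N,\qquad \mathbb E\big[e^{F-\mathbb EF}\mathbf 1_\Omega\big]\le e^{C\lambda^2n/N}.\tag{5}$$
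If also $F\ge0$ and $\mathbb EF\le N/2$, then
$$0\le\log\mathbb Ee^{-F}+\mathbb EF\le C(\lambda^2n+1)/N.\tag{6}$$

*Proof.* The factor $\Phi$ in (1) is $\chi\sqrt{\operatorname{tr}\Sigma/N}$-Lipschitz in $\Xi$. Suppose $\operatorname{tr}\Sigma\le An$. Then $\mathbb E\|\Phi\|\le C\sqrt{(1+A)n}$, and $\|\Phi\|$ exceeds its mean by more than $\chi\sqrt{2An}$ with probability at most $e^{-N}$. Since $\operatorname{tr}T_l(\Sigma)=\|\Phi\|^2$, induction proves the claim about $\Omega$.

Set $F_L=F$ and $F_{l-1}(\Sigma)=\mathbb EF_l(T_l(\Sigma))$. By (3), every $F_l$ is $C\lambda$-Lipschitz. The martingale differences $\Delta_l=F_l(\hat K^l)-F_{l-1}(\hat K^{l-1})$ sum to $F-\mathbb EF$. Given the earlier layers, $\Delta_l$ is a centered function of $\Xi$ whose squared Lipschitz constant is at most $C\lambda^2\operatorname{tr}\hat K^{l-1}/N$.

The Poincaré inequality now gives the variance bound. Moreover, the conditional expectation of $e^{\Delta_l}\mathbf 1\{\operatorname{tr}\hat K^{l-1}\le C_0n\}$ is at most $e^{C\lambda^2n/N}$. Conditioning successively proves (5).

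The left side of (6) is Jensen's inequality. For the right side, (5) applied to $-F$ gives $\mathbb Ee^{\mathbb EF-F}\le e^{C\lambda^2n/N}+Le^{-N/2}$. ∎

It remains to compare $\mathbb EF$ with $F(K^L)$. Bounds of order $1/N$ on the mean kernel appear in Hanin (2024). Appendix A proves the uniform version that we need.

**Lemma 3.** Every entry of $\mathbb E\hat K^L-K^L$ is at most $C/N$ in absolute value.

Call $F$ *$\lambda$-regular* if, along every path $\Sigma_s=(H+sD)(H+sD)^T$ with $H,D$ square, it is twice continuously differentiable and
$$|\partial_sF|\le\lambda\|D\|,\qquad|\partial_s^2F|\le\lambda\|D\|^2,\qquad\partial_sF=\operatorname{tr}\big(M(\Sigma_s)\,\partial_s\Sigma_s\big).$$
Here $M(\Sigma)$ is a symmetric matrix that depends only on $\Sigma$ and satisfies $\|M(\Sigma)\|\le\lambda$.

Such an $F$ is $\lambda$-Lipschitz. Choose optimal factors $H,H+D$ of $\Sigma,\Sigma'$. Since $\Sigma'-\Sigma=DH^T+HD^T+DD^T$, Taylor's theorem gives
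$$\big|F(\Sigma')-F(\Sigma)-\operatorname{tr}M(\Sigma)(\Sigma'-\Sigma)\big|\le\tfrac32\lambda\,\mathsf d(\Sigma,\Sigma')^2.$$
Take $\Sigma=K^L$ and $\Sigma'=\hat K^L$. By (4) and Lemma 3,
$$|\mathbb EF-F(K^L)|\le C\lambda n^2/N\qquad\text{for every $\lambda$-regular }F.\tag{7}$$

### 2.5 Bayesian Evidence at Finite Width

Call a negative log likelihood $\ell:\mathbb R^{nd_{\rm out}}\to[0,\infty)$ *admissible* if it is $C^2$ and $0\preceq\nabla^2\ell\preceq\beta I$. Define
$$V(\Sigma)=-\log\mathbb E_{z\sim\mathcal N(0,\,I_{d_{\rm out}}\otimes\Sigma)}\,e^{-\ell(z)}\ \ge0.$$
The evidence under the network and the evidence under the NNGP are
$$Z=\mathbb E\,e^{-\ell(z^L(x^1),\dots,z^L(x^n))}=\mathbb Ee^{-V(\hat K^L)},\qquad Z_\infty=e^{-V(K^L)}.$$
Appendix B proves the following.

**Lemma 4.** If $\ell$ is admissible, then $V$ is $C(n+\ell(0))$-regular.

**Theorem 1.** For all widths, all $n$, all inputs and every admissible $\ell$,
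$$\Big|\log\frac Z{Z_\infty}\Big|\le C\,\frac{n\,(n+\ell(0))^2}{N}.$$

*Proof.* Let $\Lambda=n+\ell(0)$. A centered random vector $z$ satisfies $\mathbb E\ell(z)\le\ell(0)+\beta\,\mathbb E\|z\|^2/2$. By Jensen's inequality, $\mathbb EV$ and $V(K^L)$ are therefore at most $C_1\Lambda$, and $Z,Z_\infty\in[e^{-C_1\Lambda},1]$. This proves the theorem when $N\le2C_1\Lambda$. Otherwise, Lemma 4, (6) and (7) give
$$\big|\log Z+V(K^L)\big|\le C(\Lambda^2n+1+\Lambda n^2)/N\le Cn\Lambda^2/N.\qquad∎$$

**Regression.** Take $\ell(z)=\|t-z\|^2/(2\sigma_\epsilon^2)$, with targets $t$ and noise level $\sigma_\epsilon>0$. Up to a common factor, $Z$ and $Z_\infty$ are the densities at $t$ of the noisy network outputs and the noisy GP outputs. Their ratio lies within $\exp(\pm Cn^3/N)$ whenever $\|t\|^2\le n$.

For fixed $n$, Theorem 1 makes these densities converge at every $t$. Scheffé's lemma, followed by division by the characteristic function of the noise, recovers the GP limit of Lee et al. (2018) for Gaussian parameters, in any order of limits.

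**Classification.** The softmax cross entropy is admissible, with $\beta=1$ and $\ell(0)=n\log d_{\rm out}$. Every labeling of the inputs therefore has the same probability under the two models, up to a factor $\exp(\pm Cn^3/N)$. The same holds for predictive class probabilities, which are ratios of two evidences.

The bound also covers active learning, where each input is a function of the earlier labels. The probability of a label sequence is then the evidence of the dataset that it generates.

### 2.6 Bayesian Prediction at Finite Width

For the rest of the main text we consider regression with $d_{\rm out}=1$, and we write $B(\Sigma)=(\Sigma+\sigma_\epsilon^2I)^{-1}$. If $\Sigma=HH^T$, the matrices $B$, $BH$ and $H^TBH$ have bounded operator norms. Along a path $\Sigma_s$ we have
$$\partial_sB=-B(\partial_s\Sigma)B,\qquad\partial_s^2B=2B(\partial_s\Sigma)B(\partial_s\Sigma)B-2BDD^TB.$$
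Expanding $\partial_s\Sigma$ in terms of its factors gives
$$\|\partial_sB\|_{\rm op}\le C\|D\|,\qquad\|\partial_s^2B\|_{\rm op}\le C\|D\|^2.\tag{8}$$
Let $\mu_N$ and $\bar\mu$ be the posterior means of the output at a test input $x^*$, under the network and under the NNGP respectively.

**Theorem 2.** There is a constant $C$ such that, whenever $\|t\|^2\le n$ and $N\ge Cn$, every test input satisfies
$$|\mu_N-\bar\mu|\le C\,n^{5/2}/N.$$
Moreover, the two predictive distributions of the noisy test target are within $C(n^{5/2}/N+n/\sqrt N)$ in total variation.

*Proof.* Kernel matrices now include $x^*$ as a last index $*$. By Lemma 4, $V$ is $Cn$-Lipschitz. The posterior $\pi$ of the hidden layers has density $e^{-V}/Z\le e^{\mathbb EV-V}\le e^{Cn}$ with respect to the prior. If $N/n$ is large enough, the Cauchy–Schwarz inequality gives, for any random variable $Y$ and event $\mathcal A$,
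$$\mathbb E_\pi\big[|Y|\mathbf 1_{\mathcal A}\big]\le Ce^{-N/4}(\mathbb EY^2)^{1/2}\qquad\text{if }\mathbb P(\mathcal A)\le Le^{-N}.\tag{9}$$

*Step 1: the posterior moves the kernel very little.* Let $F$ be $\lambda$-Lipschitz and put $Y=\pm(n/\lambda)(F-\mathbb EF)$. Applying (5) to $Y-V$ gives $\mathbb E_\pi[e^Y\mathbf 1_\Omega]\le e^{Cn^3/N}$. By Jensen's inequality and (9),
$$\mathbb E_\pi[Y\mathbf 1_\Omega]\le\log\big(e^{Cn^3/N}+\pi(\Omega^c)\big)\le Cn^3/N.$$
Since $\mathbb EY^2\le Cn^3/N$, (9) bounds the contribution of $\Omega^c$ by $Cn^3/N$ as well. Hence $|\mathbb E_\pi F-\mathbb EF|\le C\lambda n^2/N$.

Apply this to $F$ and to $|F-\mathbb EF|$, and use (5) and (7). For every $\lambda$-regular $F$ we obtain
$$|\mathbb E_\pi F-F(K^L)|\le C\lambda\frac{n^2}N,\qquad\mathbb E_\pi|F-F(K^L)|\le C\lambda\Big(\frac{n^2}N+\sqrt{\frac nN}\Big).\tag{10}$$

*Step 2: the prediction is a regular function.* Given $\hat K^L=\Sigma$ and the data, the test target is Gaussian. Denote its mean by $\mu(\Sigma)$ and its precision by $P(\Sigma)$, so that $\mu_N=\mathbb E_\pi\mu$ and $\bar\mu=\mu(K^L)$. Block inversion gives
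$$P=B_{**}\ge(\Sigma_{**}+\sigma_\epsilon^2)^{-1},\qquad P\mu=-\big(B\,(t,0)\big)_*.$$
We also have $\mu^2\le Cn\Sigma_{**}$. By (8), $P$ is bounded and $C$-regular, while $P\mu$ is bounded by $C\sqrt n$ and is $C\sqrt n$-regular. In both cases $M$ is the symmetrization of a matrix of rank at most one.

Fix a smooth $f:\mathbb R\to\mathbb R$ with $f(p)=1/p$ for $p\ge(C_0+\sigma_\epsilon^2)^{-1}$. Then $F=P\mu\,f(P)$ is $C\sqrt n$-regular, and it equals $\mu$ when $\Sigma_{**}\le C_0$. Lemma 2 for the single input $x^*$ gives $\mathbb P(\hat K^L_{**}>C_0)\le Le^{-N}$. Hence $\mathbb E_\pi|F-\mu|\le C\sqrt n\,e^{-N/4}$ by (9). The first part of (10) now bounds $|\mu_N-\bar\mu|$.

Finally, $P(K^L)$ is bounded above and below. The Gaussian with parameters $\mu,P$ is therefore within $C(|\mu-\bar\mu|+|P-P(K^L)|)$ of the NNGP prediction in total variation. Average over $\pi$ and use the second part of (10). ∎

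## 3 Lower Bounds

### 3.1 Description

In this section and in Appendices C and D, $\phi$ is the ReLU and $N_L=N$. This includes networks of constant width. The depth and the variances remain arbitrary.

**Theorem 3.** For every $\theta>0$ there are $d_{\rm in}$, $n_0$ and $c_\theta>0$ such that the following hold for all $n\ge n_0$ and $N\ge n^2$.

(a) Some dataset of at most $n$ points, with targets in $[-1,1]$, satisfies
$$|\log(Z/Z_\infty)|\ge c_\theta\,n^{3-\theta}/N.$$

(b) Some dataset of at most $n$ points, with targets of mean square at most one, and some test input satisfy
$$|\mu_N-\bar\mu|\ge c_\theta\,n^{5/2-\theta}/N.$$

Both parts rest on one property. Consider a dataset of $n$ points with $\|t\|^2\le n$. Let $v=B(K^L)t$ and $g\sim\mathcal N(0,K^{L-1})$. For $0<a\le1$, call the dataset *$a$-resonant* if
$$\mathbb P\big(\|g\|^2\le n,\ |v\cdot\phi(g)|\ge an\big)\ge a/n.\tag{11}$$
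Let $G(s)$ be the value of $\log(Z/Z_\infty)$ when the targets are $st$. The next two lemmas are proved in Appendices C and D.

**Lemma 5.** There are constants $c,C$ with the following property. If a dataset is $a$-resonant, $na^{10}\ge C$ and $N\ge Cn^2/a^2$, then
$$\max_{[0,1]}G-\min_{[0,1]}G\ge c\,a^{10}n^3/N.$$

**Lemma 6.** Fix an integer $m>140$ and let $d_{\rm in}=m+2$. There is $c_m>0$ such that, for all large integers $R$, there exist $c_mR^{-14}$-resonant datasets of both of the following kinds:

(i) $R^m$ points, with targets in $[-1,1]$;

(ii) $R^m+1$ points, with all targets zero except the last, which equals $R^{m/2}$.

*Proof of Theorem 3.* Constants may now depend on $m$. Take $R=\lfloor n^{1/(m+15)}\rfloor$. For large $n$, both datasets of Lemma 6 have at most $n$ points. They satisfy the hypotheses of Lemma 5, since $m>140$ and $N\ge R^{2m+30}$. In each case $G$ therefore varies by at least $\Delta=cR^{3m-140}/N$ on $[0,1]$.

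For dataset (i), some $s\in[0,1]$ has $|G(s)|\ge\Delta/2$.

For dataset (ii), the mean value theorem gives $s\in[0,1]$ with $|G'(s)|\ge\Delta$. Let $x^*$ be the last training input and let the targets be $st$. Differentiating the Gaussian likelihood under the expectation gives
$$G'(s)=R^{m/2}(\mu_N-\bar\mu)/\sigma_\epsilon^2.$$
Hence $|\mu_N-\bar\mu|\ge cR^{5m/2-140}/N$.

The resulting exponents of $n$ are $(3m-140)/(m+15)$ and $(5m/2-140)/(m+15)$. They tend to $3$ and $5/2$ as $m\to\infty$, so a sufficiently large $m$ proves the theorem. ∎

### 3.2 Relationship to Feature Learning

The following informal picture explains the exponents. The alignment $v\cdot\phi(g)$ of a neuron with the data always has second moment $O(n)$. On a resonant dataset, about one neuron in $n$ has alignment of order nearly $n$.

Raising the fraction of such neurons by $\tau$ gains about $\tau n^2$ in log likelihood and costs about $Nn\tau^2$ in relative entropy. The best choice, $\tau\approx n/N$, gains $n^3/N$. The NNGP has fixed features and cannot make this trade. In dataset (ii) the gain accumulates as a single target moves a distance $\sqrt n$, which produces the slope $n^{5/2}/N$.

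## 4 Conclusion and Future Directions

The NNGP correspondence holds with relative error, uniformly over datasets. Width $N\gg n^3$ suffices for the evidence, and $N\gg n^{5/2}$ suffices for regression predictions. Neither exponent can be lowered for ReLU networks of any depth.

Several questions remain open. The results assume Gaussian parameters, fixed depth and, in regression, a fixed positive noise level. The lower bounds lose a factor $n^\theta$ and are proved only for the ReLU. The example in Theorem 3(b) uses one large target, so we have not shown that $5/2$ remains optimal when every target lies in $[-1,1]$.

## References

- K. Balasubramanian, N. Ross (2025). Finite-dimensional Gaussian approximation for deep neural networks: universality in random weights. arXiv:2507.12686.
- A. Basteri, D. Trevisan (2024). Quantitative Gaussian approximation of randomly initialized deep neural networks. *Machine Learning*.
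- R. Bhatia, T. Jain, Y. Lim (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- H. Brascamp, E. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- L. Celli (2026). Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539.
- L. Celli, G. Peccati (2025). Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335.
- Y. Cho, L. Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- H. Djellout, A. Guillin, L. Wu (2004). Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.*
- S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati (2023). Quantitative CLTs in deep neural networks. arXiv:2307.06092.
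- F. Giovagnini, S. Kotitsas, M. Romito (2026). Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771.
- F. Guth, B. Ménard, G. Rochette, S. Mallat (2023). A rainbow in deep network black boxes. arXiv:2305.18512.
- B. Hanin (2023). Random neural networks in the infinite width limit as Gaussian processes. *Ann. Appl. Probab.*
- B. Hanin (2024). Random fully connected neural networks as perturbatively solvable hierarchies. *JMLR*.
- B. Hanin, T. Jiang (2026). Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860.
- B. Hanin, A. Zlokapa (2023). Bayesian interpolation with deep linear networks. *PNAS*.
- J. Hron, Y. Bahri, R. Novak, J. Pennington, J. Sohl-Dickstein (2020). Exact posterior distributions of wide Bayesian neural networks. arXiv:2006.10541.
- J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington, J. Sohl-Dickstein (2018). Deep neural networks as Gaussian processes. *ICLR*.
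- C. Louart, Z. Liao, R. Couillet (2018). A random matrix approach to neural networks. *Ann. Appl. Probab.*
- A. Matthews, M. Rowland, J. Hron, R. Turner, Z. Ghahramani (2018). Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271.
- R. Neal (1996). *Bayesian Learning for Neural Networks*. Springer.
- K. Papagiannouli, D. Trevisan, G. Zitto (2026). Beyond NNGP: large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925.
- N. Rubin, O. Davidovich, Z. Ringel (2025). Mitigating the curse of detail: scaling arguments for feature learning and sample complexity. arXiv:2512.04165.
- K. Temme, M. Kastoryano, M. Ruskai, M. Wolf, F. Verstraete (2010). The $\chi^2$-divergence and mixing times of quantum Markov processes. *J. Math. Phys.*
- D. Trevisan (2023). Wide deep neural networks with Gaussian weights are very close to Gaussian processes. arXiv:2312.11737.
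- L. Wiederhold, N. Ayday, D. Ghoshdastidar (2026). Lifting finite-sample Gaussian approximation of wide neural networks to functional convergence. arXiv:2610.18166.
- S. Yaida (2020). Non-Gaussian processes and neural networks at finite widths. *MSML*.

## A The Mean of the Empirical Kernel

We prove Lemma 3. For a $2\times2$ covariance matrix $\Sigma$, let $\psi(\Sigma)=\mathbb E\phi(g_1)\phi(g_2)$ with $g\sim\mathcal N(0,\Sigma)$. Suppose both diagonal entries of $\Sigma$ equal $q>0$, and let $\Sigma'$ be a random covariance matrix. We claim that
$$|\mathbb E\psi(\Sigma')-\psi(\Sigma)|\le C\|\mathbb E\Sigma'-\Sigma\|+C\,\mathbb E\,\mathsf d(\Sigma',\Sigma)^2,\tag{12}$$
with $C$ depending only on $q$ and on upper bounds for $\operatorname{Lip}(\phi)$ and $|\phi(0)|$.

Apply (12) to $K^{l-1}$ and $\hat K^{l-1}$ on a pair of inputs, possibly equal, and use (4) with $n=2$. The largest entrywise bias $e_l$ then satisfies $e_l\le Ce_{l-1}+C/N$. Since $e_0=0$, the lemma follows.

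To prove (12), we may assume by mollification that $\phi$ is smooth with bounded derivatives. Write $\Sigma$ and $\Sigma'$ as the Gram matrices of $(p_1,p_2)$ and $(p_1+h_1,p_2+h_2)$ in $\mathbb R^2$, with $\|h_1\|^2+\|h_2\|^2=\mathsf d(\Sigma,\Sigma')^2$. Let $w\sim\mathcal N(0,I_2)$ and define
$$\Theta_1(p)=\mathbb E\,\phi(p\cdot w)\phi(p_2\cdot w),\qquad\Theta_2(p)=\mathbb E\,\phi(p_1\cdot w)\phi(p\cdot w).$$
Since $\phi$ is Lipschitz,
$$\psi(\Sigma')-\psi(\Sigma)=\sum_{i=1,2}\big[\Theta_i(p_i+h_i)-\Theta_i(p_i)\big]+O(\|h_1\|\|h_2\|).$$
For smooth $f$ of polynomial growth together with its gradient, Gaussian integration by parts gives
$$\mathbb E[\phi''(p\cdot w)f(w)]=\|p\|^{-2}\,\mathbb E\big[\phi'(p\cdot w)\big((p\cdot w)f-p\cdot\nabla f\big)\big].\tag{13}$$
Taking $f=(h\cdot w)^2\phi(p_2\cdot w)$ shows that $\|\nabla^2\Theta_1(p)\|_{\rm op}\le C/\|p\|$, and the same holds for $\Theta_2$. Therefore
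$$\Theta_i(p_i+h_i)-\Theta_i(p_i)=\nabla\Theta_i(p_i)\cdot h_i+O(\|h_i\|^2)$$
when $\|h_i\|\le\sqrt q/2$. For larger $h_i$ the same estimate holds because $\Theta_i$ is $C$-Lipschitz.

One more integration by parts gives
$$\sum_i\nabla\Theta_i(p_i)\cdot h_i=A_1\,p_1\cdot h_1+A_2\,p_2\cdot h_2+A_3\,(p_1\cdot h_2+p_2\cdot h_1),$$
where $A_1=\mathbb E\phi''(g_1)\phi(g_2)$, $A_2=\mathbb E\phi(g_1)\phi''(g_2)$ and $A_3=\mathbb E\phi'(g_1)\phi'(g_2)$. These coefficients do not depend on $\Sigma'$. They are bounded, by (13) and the Lipschitz condition.

Up to $O(\mathsf d(\Sigma,\Sigma')^2)$, the three quantities that they multiply equal $\frac12(\Sigma'-\Sigma)_{11}$, $\frac12(\Sigma'-\Sigma)_{22}$ and $(\Sigma'-\Sigma)_{12}$. Taking expectations proves (12). ∎

## B Regularity of the Log Evidence

We prove Lemma 4. Replacing $H,D$ by $I\otimes H,I\otimes D$, and summing the diagonal blocks of $M$, changes the bounds only by factors depending on $d_{\rm out}$. We may therefore take $d_{\rm out}=1$. It suffices to bound the derivatives at $s=0$.

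Let $\Lambda=n+\ell(0)$, and let $\nu$ be the probability measure on $\mathbb R^n$ with density proportional to $\exp(-\|u\|^2/2-\ell(Hu))$. We evaluate $\ell$, $\nabla\ell$ and $S=\nabla^2\ell$ at $z=Hu$.

Integration by parts gives $\mathbb E_\nu[\|u\|^2+z\cdot\nabla\ell]=n$. Convexity gives $z\cdot\nabla\ell\ge\ell(z)-\ell(0)$. Also $\|\nabla\ell\|^2\le2\beta\ell$, because $\ell\ge0$ and $S\preceq\beta I$. Hence
$$\mathbb E_\nu\|u\|^2\le\Lambda,\qquad\mathbb E_\nu\|\nabla\ell\|^2\le2\beta\Lambda.\tag{14}$$

Put $Y=\nabla\ell\cdot Du$. Differentiating $V(\Sigma_s)=-\log\mathbb Ee^{-\ell((H+sD)u)}$, with $u$ standard Gaussian, gives
$$\partial_sV=\mathbb E_\nu Y,\qquad\partial_s^2V=\mathbb E_\nu[(Du)^TS\,Du]-\operatorname{Var}_\nu Y.$$
By (14), $|\partial_sV|\le\sqrt{2\beta}\,\Lambda\|D\|$. Gaussian integration by parts gives $\partial_sV=\operatorname{tr}M(DH^T+HD^T)$, where
$$M=\tfrac12\mathbb E_\nu[S-\nabla\ell\,\nabla\ell^T].$$
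This matrix depends only on $\Sigma$, and $\|M\|\le2\beta\Lambda$.

The first term of $\partial_s^2V$ lies in $[0,\beta\Lambda\|D\|^2]$. For the second we use the inequality of Brascamp & Lieb (1976): a probability density $e^{-W}$ with $\nabla^2W\succ0$ satisfies $\operatorname{Var}Y\le\mathbb E[\nabla Y^T(\nabla^2W)^{-1}\nabla Y]$. Here $\nabla^2W=I+H^TSH$ and $\nabla Y=D^T\nabla\ell+H^TSDu$. Since $SH(I+H^TSH)^{-1}H^TS\preceq S\preceq\beta I$,
$$\operatorname{Var}_\nu Y\le2\,\mathbb E_\nu\|D^T\nabla\ell\|^2+2\beta\,\mathbb E_\nu\|Du\|^2\le6\beta\Lambda\|D\|^2.\qquad∎$$

## C Tilting the Last Hidden Layer

We prove Lemma 5. For targets $st$ we have $V=V_0+s^2U$, where
$$V_0(\Sigma)=\tfrac12\log\det(I+\Sigma/\sigma_\epsilon^2),\qquad U(\Sigma)=\tfrac12t^TB(\Sigma)t.$$
Write $Z(s)$ for the network evidence at these targets, and put $V_1=V_0+U$. We first show that
$$\log Z(1)\ge-\mathbb EV_1+c\,a^5n^3/N.\tag{15}$$

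**The change of measure.** Let $A=(K^{L-1})^{1/2}$. Choose measurably a square factor $\hat H$ of $\hat K^{L-1}$ with $\|\hat H-A\|=d_1:=\mathsf d(\hat K^{L-1},K^{L-1})$. Put $h(\xi)=\sigma_w\phi(\hat H\xi)$. We can realize the last kernel as
$$\hat K^L=\sigma_b^2\mathbf 1\mathbf 1^T+\frac1N\sum_{j=1}^Nh(\xi_j)h(\xi_j)^T,$$
where the $\xi_j$ have law $\gamma=\mathcal N(0,I_n)$ and are independent of each other and of $\hat H$. Let
$$E=\{\xi:\ \|\xi\|^2\le4n,\ \|A\xi\|^2\le n,\ |v\cdot\phi(A\xi)|\ge an\}.$$
By (11), $\gamma(E)\ge a/n-e^{-n/2}\ge a/(2n)$. Let $\gamma_E$ be $\gamma$ conditioned on $E$.

For $0\le\tau\le n/N$, draw the $\xi_j$ from $(1-\tau)\gamma+\tau\gamma_E$ instead, and let $\Psi(\tau)$ be the resulting mean of $V_1(\hat K^L)$. The relative entropy per neuron is at most the $\chi^2$ divergence, which is at most $\tau^2/\gamma(E)$. Jensen's inequality under the new measure gives
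$$\log Z(1)\ge-\Psi(\tau)-2Nn\tau^2/a.\tag{16}$$

**The derivative of $\Psi$.** Write $h=h(\xi_1)$ and
$$S=\hat K^L-hh^T/N,\qquad v_S=B(S)t,\qquad \kappa=h^TB(S)h/N.$$
The rank-one update formulas give
$$N\big[V_1(\hat K^L)-V_1(S)\big]=\frac N2\log(1+\kappa)-\frac{(h\cdot v_S)^2}{2(1+\kappa)}.$$
The function $\Psi$ is a polynomial. By symmetry, $\Psi'(\tau)$ is the mean of this expression with $\xi_1\sim\gamma_E$, minus its mean with $\xi_1\sim\gamma$. In both means the other neurons keep the tilted law, and $\xi_1$ is independent of $(\hat H,S)$. Denoting the two means by $\mathbb E_E$ and $\mathbb E_\gamma$, we get
$$\Psi'(\tau)\le C\,\mathbb E_E\|h\|^2-\mathbb E_E\frac{(h\cdot v_S)^2}{2(1+\kappa)}+\frac12\mathbb E_\gamma(h\cdot v_S)^2.\tag{17}$$
On $E$ we have $\|h\|\le C\sqrt n(1+d_1)$. By (4) and $N\ge n^2$, it follows that $\mathbb E_E\|h\|^2\le Cn$. Also $\mathbb E_\gamma\|h\|^2\le Cn$.

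Let $d_2=\mathsf d(S,K^L)$. We can obtain $S$ from a prior sample by deleting the first neuron and redrawing each other neuron from $\gamma_E$ with probability $\tau$. This changes the factor in (1) by at most $C(n/N+\tau n)$ in mean squared norm. Together with (4), this gives
$$\eta^2:=\mathbb E(d_1^2+d_2^2)\le Cn^2/N.$$
So $\eta/a$ is as small as we wish, once the constant in the lemma is large enough.

We have $\|v_S\|\le C\sqrt n$, and (8) gives $\|v_S-v\|\le C\sqrt n\,d_2$. Hence
$$|h\cdot v_S-\sigma_w\phi(A\xi_1)\cdot v|\le C\sqrt n\,\big(d_1\|\xi_1\|+d_2\|A\xi_1\|\big).\tag{18}$$
Since $\sigma_w^2\,\mathbb E_\gamma(\phi(A\xi_1)\cdot v)^2\le v^TK^Lv\le Cn$, (18) bounds the last term of (17) by $Cn+Cn^2\eta^2$.

By Markov's inequality, $d_1+d_2\le2\eta$ with probability at least $1/2$. On that event, if $\xi_1\in E$, then (18) gives $|h\cdot v_S|\ge\sigma_wan/2$, and $\kappa\le Cn/N\le1$. Therefore
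$$\Psi'(\tau)\le Cn+Cn^2\eta^2-ca^2n^2\le-c_1a^2n^2$$
for some $c_1\in(0,1]$. Taking $\tau=c_1a^3n/(4N)$ in (16) proves (15).

**Eliminating the prior means.** The function $V_0$ is $C\sqrt n$-Lipschitz, since its derivative along a path is $\operatorname{tr}(BHD^T)$. By (8), $U$ is $Cn$-Lipschitz. Also $\mathbb EV_1\le Cn\le N/2$. For $0\le r\le1$, (6) therefore gives
$$\log Z(0)\ge-\mathbb EV_0,\qquad\log Z(\sqrt r)\le-\mathbb EV_0-r\,\mathbb EU+C(n^2+r^2n^3)/N.$$
The NNGP log evidence is affine in $r=s^2$. When we combine these bounds with (15), both the NNGP terms and the prior means cancel:
$$(1-r)G(0)+rG(1)-G(\sqrt r)\ge\big(c\,ra^5n^3-Cn^2-Cr^2n^3\big)/N.$$
Take $r$ to be a small constant times $a^5$. Since $na^{10}$ is large, the right side is at least $ca^{10}n^3/N$. The left side is at most $\max G-\min G$. ∎

## D Details of the Datasets

We prove Lemma 6. Constants may depend on $m$, and $R$ is large. Set
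$$n=R^m,\qquad\rho=R^{-6},\qquad\delta=\rho/\sqrt n,\qquad d=m+2.$$
For $u\in[0,1]^m$ and $|y|\le1$, define the input
$$x(u,y)=\sqrt d\,\Big(\sqrt{1-\rho^2\|u\|^2-\delta^2y^2},\ \rho u,\ \delta y\Big).$$

**The kernel.** By the arccosine formula (Cho & Saul, 2009), $K^l(x,x')=\kappa_l(x\cdot x'/d)$, where $\kappa_0(s)=\sigma_b^2+\sigma_w^2s$ and
$$\kappa_l=\sigma_b^2+\sigma_w^2q_{l-1}J(\kappa_{l-1}/q_{l-1}),\qquad J(s)=\frac{\sqrt{1-s^2}+(\pi-\arccos s)s}{2\pi}.$$
Here $J'(s)=(\pi-\arccos s)/(2\pi)$. By induction, $\kappa_l$ is smooth on $(-1,1)$, with $|\kappa_l|<q_l$ and $\kappa_l'>0$ there. Induction also gives $\kappa_l(s)=q_l-k_l(1-s)+O((1-s)^{3/2})$ with $k_l>0$. Consequently,
$$K^l\big(x(u,0),x(u',0)\big)=q_l-\tfrac12k_l\rho^2\|u-u'\|^2+O(\rho^3).\tag{19}$$
The same expansion shows that the increment of a GP with kernel $K^l$ between $x(u,0)$ and $x(u,y)$ has standard deviation at most $C\delta$.

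**The first dataset.** Let $u$ range over the grid $\{0,1/R,\dots,(R-1)/R\}^m$, and let $K^\circ$ be the matrix of $K^L$ on the points $x(u,0)$. For $\omega\in\{0,\dots,R-1\}^m$ let $f_\omega(u)=e^{2\pi i\omega\cdot u}$. Orthogonality and (19) give
$$\sum_{\omega\ne0}f_\omega^*K^\circ f_\omega=n\operatorname{tr}K^\circ-\mathbf 1^TK^\circ\mathbf 1\le Cn^2\rho^2.$$
At least $n/2$ frequencies have two or more nonzero coordinates. One of these therefore satisfies $f_\omega^*K^\circ f_\omega\le Cn\rho^2$. Fix it, and take as targets and inputs
$$t_u=\cos(2\pi\omega\cdot u),\qquad x_u=x(u,t_u).$$
Then $\|t\|^2\ge n/2$. Because $\omega$ has two nonzero coordinates, $t$ is orthogonal to every affine function of $u$.

Write $K$ for the matrix of $K^L$ on the inputs $x_u$. The triangle inequality in $L^2$ gives $\sqrt{t^TKt}\le\sqrt{t^TK^\circ t}+C\delta n\le C\rho\sqrt n$. Hence $v=B(K)t$ satisfies
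$$\|\sigma_\epsilon^2v-t\|=\|KB(K)t\|\le\sqrt{t^TKt}/(2\sigma_\epsilon)\le C\rho\sqrt n.\tag{20}$$

**The last pre-activation is nearly affine.** Let $g$ be a centered GP with kernel $K^{L-1}$, and let $e_j$ be the coordinate vectors. Put
$$\zeta_0=g(x(0,0)),\qquad\zeta_j=\frac{g(x(e_j,0))-\zeta_0}{\rho},\qquad r_u=g(x_u)-\zeta_0-\rho\,\zeta\cdot u,$$
where $\zeta=(\zeta_1,\dots,\zeta_m)$. By (19), the covariance of $(\zeta_0,\zeta)$ tends to $\operatorname{diag}(q_{L-1},k_{L-1}I)$. Its density is therefore at least $c$ on $[-1,1]^{m+1}$.

Up to an increment of standard deviation $C\delta$, $r_u$ is a combination $\sum_ic_i\,g(x(u_i,0))$ of $m+2$ values. The coefficients are bounded and satisfy $\sum c_i=0$ and $\sum c_iu_i=0$. The first two terms of (19) thus contribute nothing to its variance, and $\operatorname{Var}r_u\le C(\rho^3+\delta^2)\le CR^{-18}$. For any fixed $c_2>0$ it follows that
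$$\mathbb P\big(\max_u|r_u|>c_2R^{-8}\big)\le2ne^{-cR^2}.\tag{21}$$

**Resonance.** Suppose $\|\zeta-\omega/R\|_\infty\le1/(8\pi mR)$. This box has volume $c/n$. Put $z_u=2\pi R\,\zeta\cdot u$ and $R'=2\pi mR$. Then $|z_u|\le R'$ and $|z_u-2\pi\omega\cdot u|\le1/4$, so $\sum_ut_u\cos z_u\ge n/4$.

For $|z|\le R'$, Taylor's formula reads
$$\cos z=\cos R'+(z+R')\sin R'-\int_{-R'}^{R'}\cos(y)\,\phi(z-y)\,dy.$$
The affine terms vanish when summed against $t$. Hence $|\sum_ut_u\phi(z_u-y)|\ge n/(8R')$ for some $|y|\le R'$. This sum is $n$-Lipschitz in $y$, so its absolute value is at least $n/(16R')$ on an interval of length $1/(8R')$ around that point.

Substitute $\zeta_0=-\rho y/(2\pi R)$ and use the homogeneity of the ReLU. For every $\zeta$ in the box, we obtain an interval of values $\zeta_0=O(\rho)$, of length $cR^{-8}$, on which
$$\Big|\sum_ut_u\,\phi(\zeta_0+\rho\,\zeta\cdot u)\Big|\ge2c_2R^{-8}n$$
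for a constant $c_2>0$.

Write $\mathbf g=(g(x_u))_u$. By Fubini's theorem, the density bound and (21), there is an event of probability at least $cR^{-8}/n$ on which $\|\mathbf g\|\le C\rho\sqrt n$ and $|t\cdot\phi(\mathbf g)|\ge c_2R^{-8}n$. By (20), replacing $t$ by $\sigma_\epsilon^2v$ changes this inner product by at most $C\rho^2n=CR^{-12}n$. Thus
$$\mathbb P\big(\|\mathbf g\|\le C\rho\sqrt n,\ |v\cdot\phi(\mathbf g)|\ge cR^{-8}n\big)\ge cR^{-8}/n.\tag{22}$$
This proves part (i).

**The second dataset.** Let $x_\pm=(0,\dots,0,\pm\sqrt d)$. The NNGP regression weights for these two points are $w_\pm=B(K)\big(\kappa_L(\pm\delta t_u)\big)_u$. Since $\kappa_L$ is smooth near zero,
$$\|w_+-w_--2\kappa_L'(0)\,\delta v\|\le C\delta^2\sqrt n.$$
On the event in (22) it follows that $|(w_+-w_-)\cdot\phi(\mathbf g)|\ge c\delta R^{-8}n=cR^{-14}\sqrt n$. So for one of the two signs, whose point and weights we call $x^*$ and $w$,
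$$\mathbb P\big(\|\mathbf g\|\le C\rho\sqrt n,\ |g(x^*)|\le R,\ |w\cdot\phi(\mathbf g)|\ge cR^{-14}\sqrt n\big)\ge cR^{-8}/n.\tag{23}$$
Here we also used $\mathbb P(|g(x^*)|>R)\le2e^{-cR^2}$.

Give every $x_u$ the target zero, and append $x^*$ with target $\sqrt n$. By block inversion, the vector $v$ of this dataset is $\sqrt n\,P\,(-w,1)$, where $P\ge(q_L+\sigma_\epsilon^2)^{-1}$ is the NNGP predictive precision at $x^*$. On the event in (23), its inner product with $\phi(\mathbf g,g(x^*))$ has absolute value at least
$$\sqrt n\,P\,\big(cR^{-14}\sqrt n-R\big)\ge cR^{-14}n.$$
On the same event, $\|\mathbf g\|^2+g(x^*)^2\le n$. This proves part (ii). ∎
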